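# One-Pass Sketching Algorithms with Optimal Convergence Rates for Low-Rank Tucker Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sided sketching computes a low-rank approximation in one pass over the data. For matrices, rank $r$ and relative accuracy $\varepsilon$ require a sketch of size $r/\varepsilon$, and existing mode-wise tensor algorithms inherit this rate. We show that tensors of order $N\ge3$ admit faster rates, with no assumption on the singular values. With $O(r\varepsilon^{-1/N})$ test vectors per mode, a direct algorithm attains the error bound of the deterministic STHOSVD within a factor $1+\varepsilon$. With $O(r\varepsilon^{-2/N})$ test vectors per mode, the sketches determine an approximation within a factor $1+\varepsilon$ of the best Tucker approximation. We prove that both exponents of $\varepsilon$ are optimal, whatever test vectors and recovery procedure are used.

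## 1 Introduction

The Tucker format is a standard way to compress images, videos and simulation data. Given $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ and ranks $r_n\le I_n$, the underlying problem is

$$\mathrm{OPT}=\min\{\|\mathcal X-\mathcal Y\|:\ \operatorname{rank}Y_{(n)}\le r_n,\ n=1,\dots,N\},\tag{1}$$

where $\|\cdot\|$ is the Frobenius norm and $Y_{(n)}$ is the mode-$n$ unfolding. Put $r=\max_n r_n$. Let $\Delta_n$ be the best rank-$r_n$ approximation error of $X_{(n)}$, and let $\Delta^2=\sum_n\Delta_n^2$.

The truncated higher-order SVD (THOSVD) [2] and its sequential version (STHOSVD) [3] have squared error at most $\Delta^2\le N\,\mathrm{OPT}^2$. The factor $N$ is tight for both [4]. A randomized algorithm with output $\hat{\mathcal X}$ of rank at most $(r_1,\dots,r_N)$ therefore has two natural targets:

$$\|\mathcal X-\hat{\mathcal X}\|^2\le(1+\varepsilon)\Delta^2,\tag{2}$$

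$$\|\mathcal X-\hat{\mathcal X}\|^2\le(1+\varepsilon)\,\mathrm{OPT}^2.\tag{3}$$

Many randomized Tucker algorithms are available. Minster et al. [5] randomized THOSVD and STHOSVD. Malik and Becker [6], Sun et al. [7], Bucci and Robol [8], and Bucci and Hashemi [9] gave one-pass methods. Caiafa and Cichocki [10] reconstructed tensors from multi-way projections, and Hashemi and Nakatsukasa [11] sketched one mode at a time. Our starting point is the work of Dong, Yu, Qi and Cai [1]. They insert the two-sided sketch of Tropp et al. [12] into STHOSVD, which stores a single-mode sketch $\mathcal X\times_1\Psi$, and they add power iteration to approach the deterministic accuracy regardless of singular value gaps.

For a matrix, a one-pass sketch of size $L$ leaves a relative excess error of order $r/L$, and this is unavoidable [12, 13]. We know of no gap-free guarantee for one-pass mode-wise tensor sketches that decays faster. Power iteration can be simulated on a larger sketch [14]. Block Krylov methods need only $\tilde O(r\varepsilon^{-1/3})$ products with an unfolding [15], but they make many passes.

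This paper determines the convergence rates that are possible when a single-mode sketch is kept in every mode. The reason for the improvement is that the sketching errors of different modes can be made to multiply. There are three contributions.

- Algorithm 2 attains (2) in one pass with $L=O(r\varepsilon^{-1/N})$ (Theorem 1). Its recovery stage has the same order of cost as forming the sketches. For $N=3$ this matches the exponent of multi-pass Krylov methods, and for $N\ge4$ it improves on it.
- Algorithm 4 attains (3) in one pass with $L=O(r\varepsilon^{-2/N})$ (Theorem 2). Its recovery stage is not claimed to be efficient.
- Neither exponent of $\varepsilon$ can be improved, and $L\ge r$ is always necessary (Theorem 3).

The resource we minimize is the number of mode products of the input with a vector, the tensor counterpart of the number of matrix–vector products. We do not claim to improve on the storage of methods that compress several modes at once.

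Section 2 fixes notation and recalls the tools. Sections 3 and 4 present the two algorithms. Section 5 proves the lower bounds, and Section 6 concludes. The proof of Theorem 2 is in the Appendix.

## 2 Preliminary

### 2.1 Notations and basic operations

Throughout, $N\ge3$. The letters $c,C,C_0,C_1,C_2$ denote positive constants depending only on $N$, and $c,C$ may change from line to line. We write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms of a matrix, and $\tau_j^2(A)=\sum_{i\ge j}\sigma_i^2(A)$ for its tail energy. Projectors are orthogonal unless stated otherwise, and $P^\perp=I-P$. A Gaussian array has independent standard normal entries. If a matrix has fewer than $k$ rows, its "$k$ leading" eigenvectors or left singular vectors are a full orthonormal basis.

**Definition 1 (One-pass method).** A one-pass method of size $L$ chooses matrices $\Psi_n$ with at most $L$ rows, possibly at random but independently of $\mathcal X$. It computes its output from these matrices and the sketches $\mathcal X\times_n\Psi_n$, $n=1,\dots,N$.

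Our algorithms draw Gaussian matrices before the pass and then use their rows in disjoint groups. A group that has not yet been used is called *fresh*. If $\mathcal X'$ has already been computed, then fresh sketches of the residual $\mathcal R=\mathcal X-\mathcal X'$ are available by linearity. Their test matrices are independent of $\mathcal R$.

### 2.2 The slack in the higher-order SVD bound

Let $P=(P_1,\dots,P_N)$ be projectors of ranks $r_1,\dots,r_N$. For $T\subseteq\{1,\dots,N\}$, obtain $\mathcal X_T$ by applying $P_n^\perp$ in the modes $n\in T$ and $P_n$ in the others. These tensors are orthogonal and sum to $\mathcal X$. Hence

$$\|\mathcal X-\mathcal X_\emptyset\|^2=\sum_n\|P_n^\perp X_{(n)}\|^2-s(P)^2,\qquad s(P)^2=\sum_{|T|\ge2}(|T|-1)\|\mathcal X_T\|^2.\tag{4}$$

The usual analysis discards $s(P)^2$. We use it to pay for sketching errors. Put $s=\min_Ps(P)$.

Let $\zeta(\mathcal R)$ be the minimum of $\|\mathcal R\times_1P_1^\perp\times_2P_2^\perp\|$ over projectors of rank at most $r$. Equivalently, it is the distance from $\mathcal R$ to the set

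$$\mathfrak S=\{\mathcal A+\mathcal B:\ \operatorname{rank}A_{(1)}\le r,\ \operatorname{rank}B_{(2)}\le r\}.$$

This set is invariant under mode products. With $d=r+r^{N-1}$, we have

$$\zeta(\mathcal X)\le s\le\Delta,\qquad \tau_{d+1}(X_{(n)})\le s.\tag{5}$$

The first inequality follows by keeping the terms $T\supseteq\{1,2\}$ in (4). The second follows by taking the THOSVD projectors. For the third, the mode-$n$ rank of $\sum_{|T|\le1}\mathcal X_T$ is at most $d$: the term $\mathcal X_{\{n\}}$ contributes at most $r^{N-1}$, and the others together contribute at most $r$.

### 2.3 Two-sided sketches and Boolean sums

Let $Q$ have $k$ orthonormal columns, and let $\Phi$ be Gaussian with $l\ge2k+1$ rows. The two-sided sketch uses the oblique projector $\Pi(Q,\Phi)=Q(\Phi Q)^\dagger\Phi$. For every fixed matrix $M$, [12, Appendix A] gives

$$\mathbb E\|(I-\Pi)M\|^2=\Big(1+\frac{k}{l-k-1}\Big)\|(I-QQ^\top)M\|^2\le2\|(I-QQ^\top)M\|^2.\tag{6}$$

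We combine such projectors in a set $S$ of modes by a Boolean sum, a device from multivariate interpolation [16]:

$$\mathcal R-\mathcal R\times_{n\in S}(I-\Pi_n)=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|+1}\,\mathcal R\times_{n\in T}\Pi_n.\tag{7}$$

Every term on the right is computable from a single-mode sketch.

The same expansion gives an estimator of a Gram matrix. For independent Gaussian $\Psi_m$ with $l$ rows, put $D_m=I-\Psi_m^\top\Psi_m/l$. Let $K_n=\bigotimes_{m\ne n}D_m$, ordered like the columns of the mode-$n$ unfolding. Then

$$\widehat G_n(\mathcal R):=R_{(n)}(I-K_n)R_{(n)}^\top=\sum_{T\ne\emptyset,\ n\notin T}\frac{(-1)^{|T|+1}}{l^{|T|}}\,W_TW_T^\top,$$

where $W_T$ is the mode-$n$ unfolding of $\mathcal R\times_{m\in T}\Psi_m$. This is again computable from the sketches.

**Lemma 1.** If $K$ is the Kronecker product of $j$ distinct matrices $D_m$, then for fixed $A$ and $B$,
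$$\mathbb E\|AKB^\top\|^2\le(2/l)^j\|A\|^2\|B\|^2.$$

*Proof.* We have $\mathbb E(D_m)_{ab}(D_m)_{a'b'}=(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})/l$. Thus the second-moment matrix of $\operatorname{vec}D_m$ has spectral norm $2/l$. By independence, that of $\operatorname{vec}K$ has spectral norm $(2/l)^j$. Hence $\mathbb E(a^\top Kb)^2\le(2/l)^j\|a\|^2\|b\|^2$. Sum over the rows of $A$ and $B$. ∎

## 3 Sketching algorithm for the higher-order SVD bound

The algorithm first builds a pilot approximation whose error is comparable to the slack $s$. It then uses the pilot as a control variate for the Gram estimator. In this section $k\ge2r$, every test matrix has $l=C_0k$ rows for a sufficiently large integer $C_0$, and $\rho=r/k$.

**Algorithm 1 (Pilot).** Set $\mathcal X'=0$. Repeat the following $N$ times, with $\mathcal R=\mathcal X-\mathcal X'$, and return $\mathcal X'$.

1. From fresh sketches, compute the $k$ leading eigenvectors $Q_n$ of $\widehat G_n(\mathcal R)$, $n=1,2$.
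2. With fresh $\Phi_1,\Phi_2$, set $\Pi_n=\Pi(Q_n,\Phi_n)$.
3. Using (7), add $\mathcal R-\mathcal R\times_1(I-\Pi_1)\times_2(I-\Pi_2)$ to $\mathcal X'$.

**Lemma 2.** With probability at least $0.995$, Algorithm 1 returns $\mathcal X'$ with
$$\|\mathcal X-\mathcal X'\|^2\le C(s^2+\rho^N\Delta^2).$$

*Proof.* Consider one round and condition on $\mathcal R$. For $n\in\{1,2\}$ put
$$A=R_{(n)},\quad G=AA^\top,\quad\lambda=\tau_{r+1}^2(A)/k,\quad B=\big((G+\lambda I)^{1/2}\big)^\dagger A.$$
Then $\|B\|^2\le r+k\le2k$. Since $N\ge3$, Lemma 1 gives $\mathbb E\|BK_nB^\top\|^2\le16/C_0^2$. So, except with probability $64/C_0^2$,
$$-\tfrac12(G+\lambda I)\preceq\widehat G_n(\mathcal R)-G\preceq\tfrac12(G+\lambda I).$$
On this event every unit vector $u\perp Q_n$ satisfies
$$\tfrac12u^\top Gu-\tfrac12\lambda\le\lambda_{k+1}(\widehat G_n(\mathcal R))\le\tfrac32\sigma_{k+1}^2(A)+\tfrac12\lambda.$$
As $\sigma_{k+1}^2(A)\le2\lambda$, we obtain $u^\top Gu\le8\lambda$.

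Let $\mathcal Z=\mathcal R\times_1(I-Q_1Q_1^\top)\times_2(I-Q_2Q_2^\top)$. Then $\zeta(\mathcal Z)\le\zeta(\mathcal R)$. Decomposing $\mathcal Z$ with the projectors that attain $\zeta(\mathcal Z)$ gives
$$\begin{aligned}\|\mathcal Z\|^2&\le r\|Z_{(1)}\|_2^2+r\|Z_{(2)}\|_2^2+\zeta(\mathcal Z)^2\\&\le8\rho\big(\tau_{r+1}^2(R_{(1)})+\tau_{r+1}^2(R_{(2)})\big)+\zeta(\mathcal R)^2.\end{aligned}$$

The next residual is $\mathcal R^+=\mathcal R\times_1(I-\Pi_1)\times_2(I-\Pi_2)$. Two applications of (6) give $\mathbb E_\Phi\|\mathcal R^+\|^2\le4\|\mathcal Z\|^2$. Applying (6) to the difference between $\mathcal R$ and a nearest point of $\mathfrak S$ gives $\mathbb E_\Phi\zeta(\mathcal R^+)^2\le4\zeta(\mathcal R)^2$.

By Markov's inequality, for $C_0$ large, these estimates hold up to a factor $C$ in all $N$ rounds with probability at least $0.995$. By (5), every residual then has $\zeta(\mathcal R)\le Cs$. The first round gives $\|\mathcal R^+\|^2\le C\rho\Delta^2+Cs^2$. Each later round gives $\|\mathcal R^+\|^2\le C\rho\|\mathcal R\|^2+Cs^2$. The claim follows. ∎

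**Algorithm 2 (Boolean-HOSVD).**

1. Compute $\mathcal X'$ by Algorithm 1, and let $\mathcal R=\mathcal X-\mathcal X'$.
2. Take fresh $\Psi_1,\dots,\Psi_N$. For each $n$, let $F_n$ project onto the $d$ leading left singular vectors of $X'_{(n)}$, and form
$$J_n=l^{-1}F_n\Psi_n^\top(\Psi_nR_{(n)})K_nX'^{\top}_{(n)},$$
$$\widetilde G_n=\widehat G_n(\mathcal X)+X'_{(n)}K_nX'^{\top}_{(n)}+J_n+J_n^\top.$$
3. Let $U_n$ consist of the $r_n$ leading eigenvectors of $\widetilde G_n$.
4. With a fresh $\Psi$, set $\mathcal G=(\mathcal X'+l^{-1}\mathcal R\times_1\Psi^\top\Psi)\times_1U_1^\top\cdots\times_NU_N^\top$.
5. Return $\hat{\mathcal X}=\mathcal G\times_1U_1\cdots\times_NU_N$.

This is a one-pass method of size $O(k)$. If all dimensions equal $I_0\ge l$, it takes $O(kI_0^N)$ operations. Indeed, $\mathcal X'$ is a sum of $O(1)$ terms, each factored through dimension $k$ in one mode, so each product above costs $O(kI_0^N)$. The eigenproblems cost $O(I_0^3)$.

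**Theorem 1.** Let $k\ge Cr$. For every tensor $\mathcal X$, with probability at least $0.99$, Algorithm 2 returns a tensor of rank at most $(r_1,\dots,r_N)$ with
$$\|\mathcal X-\hat{\mathcal X}\|^2\le\big(1+C(r/k)^N\big)\sum_{n=1}^N\Delta_n^2.$$
In particular, size $O(r\varepsilon^{-1/N})$ suffices for (2), for every $0<\varepsilon\le1$.

The rescaling of large singular values in the proof is familiar from projection-cost preserving sketches [17].

*Proof.* Put $t^2=s^2+\rho^N\Delta^2\le2\Delta^2$, and condition on a pilot with $\|\mathcal R\|\le Ct$. If $\Delta=0$, then $\mathcal R=0$ and the output is exact. So assume $\Delta>0$. We apply Markov's inequality to $3N+1$ second moments, with constants chosen so that the total failure probability is at most $0.005$.

Fix $n$ and abbreviate $A=X_{(n)}$, $A'=X'_{(n)}$, $R=R_{(n)}$, $F=F_n$, $K=K_n$. Expanding $A=A'+R$ gives
$$AA^\top-\widetilde G_n=V+V^\top+RKR^\top,\qquad V=(FD_n+F^\perp)RKA'^\top.$$
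Let $P=U_nU_n^\top$, let $P_*$ project onto $r_n$ leading left singular vectors of $A$, and put
$$M=P_*-P,\qquad x_n=\|P^\perp A\|^2-\Delta_n^2=\langle M,AA^\top\rangle\ge0.$$
We have $\|M\|_2\le1$, $\|M\|^2\le2r$ and $\langle M,\widetilde G_n\rangle\le0$. Therefore

$$x_n\le2\langle M,FD_nRKA'^\top\rangle+2\langle F^\perp M,RKA'^\top\rangle+\langle M,RKR^\top\rangle.\tag{8}$$

For $\theta>0$ let $H_\theta=(I+A'A'^\top/\theta^2)^{1/2}$ and $B_\theta=H_\theta^{-1}A'$. For all conforming matrices $M',W$ and every integer $j\ge0$,

$$\begin{gathered}|\langle M',WA'^\top\rangle|=|\langle M'H_\theta,WB_\theta^\top\rangle|\le\Big(\|M'\|+\frac{\|M'A'\|}{\theta}\Big)\|WB_\theta^\top\|,\\ \|B_\theta\|^2\le j\theta^2+\tau_{j+1}^2(A').\end{gathered}\tag{9}$$

*First term of (8).* Take $\theta=\Delta/\sqrt r$ and $j=r$, so that $\|B_\theta\|\le C\Delta$. We have
$$\|MA'\|\le\|P_*^\perp A\|+\|P^\perp A\|+\|R\|\le C\Delta+\sqrt{x_n}.$$
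Lemma 1, applied first to $D_n$ and then to the independent matrix $K$, gives $\|FD_nRKB_\theta^\top\|\le C\sqrt d\,l^{-N/2}t\Delta$. Since $rd\le2r^N$, the first term is at most $C\rho^{N/2}t(\Delta+\sqrt{x_n})$.

*Second term.* By (5), $\|F^\perp A'\|=\tau_{d+1}(A')\le Ct$, and hence $\|F^\perp A\|\le Ct$. Let $P'$ project onto the row space of $PA$. Then
$$\Delta_n^2+x_n=\|A-AP'\|^2+\|AP'-PA\|^2\ge\Delta_n^2+\|AP'-PA\|^2.$$
Consequently $\|F^\perp PA\|\le\|F^\perp A\|+\sqrt{x_n}$. The same argument gives $\|F^\perp P_*A\|\le\|F^\perp A\|$. Thus $\|F^\perp MA'\|\le Ct+\sqrt{x_n}$.

Take $\theta=t/\sqrt d$ and $j=d$ in (9). Then $\|B_\theta\|\le Ct$, and Lemma 1 gives $\|RKB_\theta^\top\|\le Cl^{-(N-1)/2}t^2$. The second term is therefore at most $C\rho^{(N-1)/2}t(t+\sqrt{x_n})$.

*Third term.* By Lemma 1 it is at most $C\sqrt r\,l^{-(N-1)/2}t^2$.

Since $N\ge3$, the three estimates give $x_n\le C\rho^{N/2}t\Delta+C\rho t^2+C\rho t\sqrt{x_n}$. Hence
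$$x_n\le C\rho^{N/2}t\Delta+C\rho t^2.$$

The error in the core is at most $\|U_1^\top(I-\Psi^\top\Psi/l)R_{(1)}\|$. By Lemma 1 its square is at most $C\rho t^2$. This error is orthogonal to the projection error, so (4) yields
$$\begin{aligned}\|\mathcal X-\hat{\mathcal X}\|^2&\le\Delta^2+\sum_nx_n-s^2+C\rho t^2\\&\le\Delta^2-s^2+\big(\tfrac12+C\rho\big)t^2+C\rho^N\Delta^2.\end{aligned}$$
For $k/r$ large enough, $C\rho\le\frac12$. Substituting $t^2=s^2+\rho^N\Delta^2$ completes the proof. ∎

## 4 Sketching algorithm for the best Tucker approximation

Target (3) has no slack. A best approximation may use directions deep in the tail of every unfolding, so controlling the unfoldings of the residual is no longer enough. We control all of its partition norms.

Let $\mathcal P$ be a partition of the modes. For a block $B$, write $\mathbb R^B=\bigotimes_{n\in B}\mathbb R^{I_n}$, and define
$$\|\mathcal R\|_{\mathcal P}=\sup\Big\{\big\langle\mathcal R,\textstyle\bigotimes_{B\in\mathcal P}u_B\big\rangle:\ u_B\in\mathbb R^B,\ \|u_B\|\le1\Big\}.$$
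One block gives the Frobenius norm, and $N$ blocks give the tensor spectral norm.

**Definition 2 (Flat tensor).** A tensor $\mathcal R$ is $(q,D)$-flat if $\|\mathcal R\|_{\mathcal P}\le Dq^{-(|\mathcal P|-1)/2}$ for every $\mathcal P$.

Every tensor of norm at most $D$ is $(1,D)$-flat. The next algorithm doubles $q$ and leaves $D$ unchanged.

Fix $\mathcal P$ and $B\in\mathcal P$. A *test* is a product $u=\bigotimes_{B'\ne B}u_{B'}$ over the other blocks, with all factors of norm at most one. Let $\mathcal R(u)\in\mathbb R^B$ be the contraction of $\mathcal R$ with $u$, and let $T_B(\mathcal R)$ be the set of these vectors over all tests.

Let $\xi_B=\bigotimes_{n\in B}g_n$, with independent Gaussian vectors $g_n$. A *block sketch* $S_B$ has $m$ independent rows distributed as $\xi_B^\top/\sqrt m$. Write $S_B\mathcal R$ for the result of applying it to block $B$, which replaces $\mathbb R^B$ by $\mathbb R^m$. It is computable from $m$ fresh test vectors in any one mode of $B$.

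**Algorithm 3 (Flatten).** The inputs are $\mathcal X'$, $D>0$ and an even $q$. Put $\mathcal R=\mathcal X-\mathcal X'$ and $m=C_1q$.

1. For every partition $\mathcal P$ with at least two blocks, choose distinct blocks $A,B$ and fresh block sketches $S_A,S_B$. Set $\widehat T=3^{N/2}\operatorname{conv}T_B(S_A\mathcal R)$. For every test $u$, choose
$$\hat y_{\mathcal P}(u)\in\arg\min_{y\in\widehat T}\|S_B\mathcal R(u)-S_By\|_1.$$
2. Let $\mathcal Z$ be the tensor of least norm such that, for all these $\mathcal P$ and $u$,
$$\|\mathcal Z(u)-\hat y_{\mathcal P}(u)\|\le\tfrac12Dq^{-(|\mathcal P|-1)/2}.$$
If there is no such tensor, set $\mathcal Z=0$.
3. Return $\mathcal X'+\mathcal Z$.

Step 1 is a nonlinear two-sided sketch. One sketch finds a convex set, which takes the place of an approximate range. The other performs a regression over that set.

**Algorithm 4 (Flat-Tucker).** The input is a power of two $p\ge2r$.

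1. Let $\mathcal X'$ be the output of Algorithm 2 with $\varepsilon=1$. With a fresh $\Psi$ of $800$ rows, set $D^2=\|(\mathcal X-\mathcal X')\times_1\Psi\|^2/400$. If $D=0$, return $\mathcal X'$.
2. For $q=2,4,\dots,p$, update $\mathcal X'$ by Algorithm 3.
3. Let $Q_n$ consist of the $p$ leading left singular vectors of $X'_{(n)}$. With fresh $\Phi_n$ of $3p$ rows, set $\Pi_n=\Pi(Q_n,\Phi_n)$. Using (7), compute
$$\widetilde{\mathcal X}=\mathcal X-(\mathcal X-\mathcal X')\times_1(I-\Pi_1)\cdots\times_N(I-\Pi_N).$$
4. Return a best rank-$(r_1,\dots,r_N)$ approximation $\hat{\mathcal X}$ of $\widetilde{\mathcal X}$.

The sketch sizes in step 2 form a geometric sequence, so this is a one-pass method of size $O(p)$.

**Theorem 2.** For every tensor $\mathcal X$, with probability at least $0.9$, Algorithm 4 satisfies
$$\|\mathcal X-\hat{\mathcal X}\|^2\le\big(1+C(r/p)^{N/2}\big)\,\mathrm{OPT}^2.$$
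In particular, size $O(r\varepsilon^{-2/N})$ suffices for (3), for every $0<\varepsilon\le1$. On the same event, the residual after step 2 has tensor spectral norm at most $Cp^{-(N-1)/2}\,\mathrm{OPT}$.

The proof is given in the Appendix.

## 5 Lower bounds

The following theorem allows arbitrary test matrices and unlimited computation.

**Theorem 3.** Let $r_n=r$ and $I_n\ge\max(r,C_2L)$ for all $n$. Consider a one-pass method of size $L$ that succeeds with probability at least $2/3$ on every input.

1. If success means (2) or (3), then $L\ge r$.
2. If success means (2) and $r\ge2$, then $\varepsilon\ge c\,r^2/L^N$.
3. If success means (3), then $\varepsilon\ge c\min\{r/L^{N/2},\,r^{2-N}\}$.

Thus, at fixed rank and in large dimensions, the optimal size as $\varepsilon\to0$ is $\Theta(\varepsilon^{-1/N})$ for (2) when $r\ge2$, and $\Theta(\varepsilon^{-2/N})$ for (3).

*Proof.* We use random inputs, so we may fix the randomness of the method.

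If $L<r$, take a Gaussian tensor supported on an $r\times\cdots\times r$ block. Both targets require exact recovery. The component in the tensor product of the kernels of the test matrices, restricted to this block, is a nondegenerate Gaussian independent of the sketches. Exact recovery therefore has probability zero. This proves part 1.

Now let $L\ge r$ and $m=C_2L$. Our inputs are supported on an $m\times\cdots\times m$ block. We restrict the test matrices and the output $\mathcal Y$ to this block, which increases neither the error nor the rank.

*The input.* Let $\mathcal S=\sum_{i=1}^{2r}a_i\otimes b_i$, where the $a_i$ are orthonormal vectors in mode 1 and the $b_i$ are orthonormal tensors in modes $2,\dots,N$.

- For part 2, take the $b_i$ in a tensor product of $r$-dimensional subspaces. This is possible because $r^{N-1}\ge2r$.
- For part 3, take $b_i=e_i\otimes e_1\otimes\cdots\otimes e_1$.

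Rotate each mode by an independent Haar orthogonal matrix. Set $\mathcal X=\mathcal S+\sigma\mathcal W$, with $\mathcal W$ an independent Gaussian tensor.

Identify $\mathfrak L=\operatorname{span}\{a_i\otimes b_j\}$ with the $2r\times2r$ matrices. Then $\mathcal S$ is the identity, and the projection of $\mathcal W$ onto $\mathfrak L$ is a Gaussian matrix $\Gamma$, with $r\times r$ blocks $\Gamma_{ij}$. In both constructions, a matrix of rank at most $r$ in $\mathfrak L$ is a tensor of rank at most $(r,\dots,r)$.

Write $\mathcal W=\mathcal W_{\rm o}+\mathcal W_{\rm h}$, where $\mathcal W_{\rm h}$ is the projection onto $\bigotimes_n\ker\Psi_n$. Split $\Gamma=\Gamma_{\rm o}+\Gamma_{\rm h}$ accordingly. The output is a function of $(\mathcal S,\mathcal W_{\rm o})$. The tensor $\mathcal W_{\rm h}$ is independent of $\mathcal W_{\rm o}$ and of the rotations. Averaging over the rotations gives
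$$\mathbb E\|\Gamma_{\rm o}\|^2\le4r^2\big(1-(1-L/m)^N\big)\le4Nr^2/C_2.$$

Let $\nu$ be the supremum of $\langle\mathcal W,\mathcal Z\rangle$ over unit tensors of rank at most $(2r,\dots,2r)$. This set has a $\delta$-net of size at most $(3(N+1)/\delta)^{(2r)^N+2Nrm}$ [21]. Dudley's inequality gives $\mathbb E\nu\le C\sqrt{r^N+rm}$.

Each of the following events has probability at least $0.99$:

$$\begin{gathered}\|\Gamma_{21}+\Gamma_{12}^\top\|_*\ge c_0r^{3/2},\qquad\|\Gamma_{\rm o}\|\le c_0r/8,\\ \nu^2\le C(r^N+rm),\qquad\|\mathcal W\|^2\le100\,m^N.\end{gathered}\tag{10}$$

The first holds for a small absolute constant $c_0$, by $\|M\|_*\ge\|M\|^2/\|M\|_2$ and the standard bounds for Gaussian matrices. The second holds once $C_2$ is large.

*The value of the output.* Put $\phi(\mathcal Y)=\|\mathcal X\|^2-\|\mathcal X-\mathcal Y\|^2$. The projection of $\mathcal Y$ onto $\mathfrak L$ is $\alpha\bar Y$, where $\alpha\ge0$, $\|\bar Y\|=1$ and $\operatorname{rank}\bar Y\le r$. The remainder has rank at most $(2r,\dots,2r)$ and contributes at most $\sigma^2\nu^2$ to $\phi$. Since $\operatorname{tr}\bar Y\le\sqrt r$,
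$$\begin{aligned}\phi(\mathcal Y)&\le\big(\sqrt r+\sigma\langle\Gamma,\bar Y\rangle\big)^2+\sigma^2\nu^2\\&\le r+2\sigma\sqrt r\,\langle\Gamma,\bar Y\rangle+2\sigma^2\nu^2.\end{aligned}$$

*A competitor.* Let $O$ be the orthogonal polar factor of $\Gamma_{21}+\Gamma_{12}^\top$. The rank-$r$ projector $\frac12\begin{pmatrix}I&O^\top\\O&I\end{pmatrix}\in\mathfrak L$ has $\phi$-value $r+\sigma\operatorname{tr}\Gamma+\sigma\|\Gamma_{21}+\Gamma_{12}^\top\|_*$. With $M=I-2\sqrt r\,\bar Y$, we obtain
$$\|\mathcal X-\mathcal Y\|^2-\mathrm{OPT}^2\ge\sigma\|\Gamma_{21}+\Gamma_{12}^\top\|_*+\sigma\langle\Gamma,M\rangle-2\sigma^2\nu^2.$$
Here $\|M\|\le4\sqrt r$. By conditional symmetry, $\langle\Gamma_{\rm h},M\rangle\ge0$ with probability at least $1/2$. So with probability at least $0.46$, (10) holds and

$$\|\mathcal X-\mathcal Y\|^2-\mathrm{OPT}^2\ge\tfrac12c_0\sigma r^{3/2}-C\sigma^2(r^N+rm).\tag{11}$$

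*Part 2.* Here $\Delta_1\le\mathrm{OPT}$, and $\Delta_n\le\sigma\|\mathcal W\|$ for $n\ge2$. Hence (11) gives
$$\|\mathcal X-\mathcal Y\|^2-\Delta^2\ge\tfrac12c_0\sigma r^{3/2}-C\sigma^2m^N.$$
Take $\sigma=cr^{3/2}m^{-N}$ with $c$ small. The right side is then at least $cr^3/m^N$, while $\Delta^2\le N\|\mathcal X\|^2\le Cr$.

*Part 3.* Take $\sigma=c\min\{\sqrt r\,m^{-N/2},r^{3/2-N}\}$ with $c$ small. The right side of (11) is then at least $c\sigma r^{3/2}$, while $\mathrm{OPT}^2\le\|\mathcal X\|^2\le Cr$.

In both cases, a smaller $\varepsilon$ than stated makes the method fail with probability more than $1/3$. ∎

## 6 Conclusion

For tensors of order $N\ge3$, one pass with $L$ test vectors per mode approaches the STHOSVD error bound at rate $L^{-N}$ and the best Tucker error at rate $L^{-N/2}$. Both rates are optimal, and neither needs a singular value gap or power iteration.

Two questions remain open. When $r$ grows and $\varepsilon$ is small, our upper and lower bounds on $L$ differ by a factor $r^{1-2/N}$. We also do not know whether steps 2 and 3 of Algorithm 4 can be replaced by an efficient procedure. All results are for exact arithmetic, and the constants have not been optimized or tested numerically.

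## Appendix

For independent Gaussian vectors $g_n$ and $q\ge2$, put $[\mathcal R]_q=\|\langle\mathcal R,g_1\otimes\cdots\otimes g_N\rangle\|_{L_q}$. Latała's theorem [18, Theorem 1] states, with constants depending only on the order, that

$$c\max_{\mathcal P}q^{|\mathcal P|/2}\|\mathcal R\|_{\mathcal P}\le[\mathcal R]_q\le C\max_{\mathcal P}q^{|\mathcal P|/2}\|\mathcal R\|_{\mathcal P}.\tag{12}$$

**Lemma 3.** Let $q$ be even, $m\ge q$, and let $A,B$ be distinct blocks of a partition with $j$ blocks. Let $\eta=m^{-1/2}\sum_{i\le m}\xi_i$, where the $\xi_i$ are independent copies of $\xi_B$, independent of $S_A$. Then:

(a) $3^{-N/2}\|y\|\le\mathbb E|\langle\xi_B,y\rangle|\le\|y\|$ for all $y\in\mathbb R^B$.

(b) For $T=T_B(\mathcal R)$ and for $T=T_B(S_A\mathcal R)$,
$$\Big\|\sup_{y\in T}|\langle\eta,y\rangle|\Big\|_{L_q}\le Cq^{-(j-1)/2}[\mathcal R]_q.$$

*Proof.* Conditioning on all but one factor of $\xi_B$ shows that $\langle\xi_B,y\rangle$ is distributed as $vg$. Here $g$ is standard normal, $v\ge0$ is independent of $g$, and $\mathbb Ev^2=\|y\|^2$. Induction on $|B|$ and Minkowski's inequality give $\mathbb E\langle\xi_B,y\rangle^4\le3^{|B|}\|y\|^4$. Hölder's inequality now gives (a).

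For a fixed $a\in\mathbb R^m$, the sum $\sum_ia_i\langle\xi_i,y\rangle$ is distributed as $(\sum_ia_i^2v_i^2)^{1/2}g$. The triangle inequality in $L_{q/2}$ and $\|v\|_{L_2}\le\|v\|_{L_q}$ give

$$\Big\|\sum_ia_i\langle\xi_i,y\rangle\Big\|_{L_q}\le\|a\|\,\|\langle\xi_B,y\rangle\|_{L_q},\qquad\|\langle\gamma_B,y\rangle\|_{L_q}\le\|\langle\xi_B,y\rangle\|_{L_q},\tag{13}$$

where $\gamma_B$ is a Gaussian vector in $\mathbb R^B$. The same inequalities hold for every block.

The supremum in (b) is the spectral norm of a tensor of order $j-1$, whose modes are the blocks other than $B$. Apply the lower bound in (12) to it, conditionally on $\eta$ and $S_A$. For $T=T_B(\mathcal R)$, this bounds the left side of (b) by
$$Cq^{-(j-1)/2}\Big\|\big\langle\mathcal R,\ \eta\otimes\textstyle\bigotimes_{B'\ne B}\gamma_{B'}\big\rangle\Big\|_{L_q}.$$
Use (13) to replace the independent block vectors by the corresponding $\xi$, one at a time. The last norm is then at most $[\mathcal R]_q$.

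For $T=T_B(S_A\mathcal R)$, the vector $\gamma_A$ is replaced by $S_A^\top h$, with $h$ Gaussian in $\mathbb R^m$. Applying (13) conditionally on $h$ costs a further factor $\big\|\|h\|/\sqrt m\big\|_{L_q}\le\sqrt{(m+q)/m}\le\sqrt2$. ∎

The next proof uses the symmetrization argument for the $M^*$ bound; see [19].

**Lemma 4.** Let $C_1$ be large enough. If $\mathcal R$ is $(q/2,D)$-flat, then the residual after Algorithm 3 is $(q,D)$-flat with probability at least $1-20^{-q}$.

*Proof.* By (12), $[\mathcal R]_q\le C\sqrt q\,D$. Fix $\mathcal P$ with $j\ge2$ blocks, and put $\kappa=3^{N/2}$. Define
$$\mu_B(y)=\mathbb E|\langle\xi_B,y\rangle|,\qquad\hat\mu_B(y)=m^{-1/2}\|S_By\|_1\le\|S_By\|,$$
and likewise for $A$. Let
$$\delta_A=\sup_{T_A(\mathcal R)}|\hat\mu_A-\mu_A|,\qquad\delta_B=\sup_{T_B(\mathcal R)-\widehat T}|\hat\mu_B-\mu_B|.$$

For any fixed bounded set $T$, symmetrization and contraction [20, Lemma 6.3 and Theorem 4.12], together with the symmetry of $\xi_B$, give
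$$\Big\|\sup_T|\hat\mu_B-\mu_B|\Big\|_{L_q}\le\frac4{\sqrt m}\Big\|\sup_{y\in T}|\langle\eta,y\rangle|\Big\|_{L_q}.$$
Apply this to block $A$, and to block $B$ conditionally on $S_A$. Convex hulls do not change the supremum on the right. Lemma 3(b) therefore yields

$$\|\delta_A\|_{L_q}+\|\delta_B\|_{L_q}\le CC_1^{-1/2}Dq^{-(j-1)/2}.\tag{14}$$

We next show that $\widehat T$ nearly contains $T_B(\mathcal R)$. Fix a unit vector $v\in\mathbb R^B$. Let $z\in\mathbb R^A$ range over the contractions of $\mathcal R$ with $v$ and with vectors of norm at most one in the blocks other than $A,B$. These $z$ lie in $T_A(\mathcal R)$, so Lemma 3(a) gives
$$\sup_{y\in T_B(\mathcal R)}\langle v,y\rangle=\sup_z\|z\|\le\kappa\sup_z\|S_Az\|+\kappa\delta_A=\sup_{y\in\widehat T}\langle v,y\rangle+\kappa\delta_A.$$
Since $\widehat T$ is compact and convex, every $y=\mathcal R(u)$ is within $\kappa\delta_A$ of some $y_0\in\widehat T$. The minimizer $\hat y=\hat y_{\mathcal P}(u)$ then satisfies
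$$\kappa^{-1}\|y-\hat y\|\le\hat\mu_B(y-\hat y)+\delta_B\le\hat\mu_B(y-y_0)+\delta_B\le\kappa\delta_A+2\delta_B.$$

Apply Markov's inequality to (14) and take a union bound over the partitions. For $C_1$ large, $\mathcal R$ satisfies all constraints in step 2 with probability at least $1-20^{-q}$.

On this event, $\mathcal R$ and $\mathcal Z$ are both feasible, so $\|\mathcal R-\mathcal Z\|_{\mathcal P}\le Dq^{-(|\mathcal P|-1)/2}$ whenever $|\mathcal P|\ge2$. The feasible set is closed and convex, and $\mathcal Z$ is its point of least norm. Hence $\langle\mathcal Z,\mathcal R-\mathcal Z\rangle\ge0$, which gives $\|\mathcal R-\mathcal Z\|\le\|\mathcal R\|\le D$. ∎

We now analyze step 3 of Algorithm 4. Suppose that $\mathcal R=\mathcal X-\mathcal X'$ is $(p,D)$-flat and that $\mathrm{OPT}\le D$. In mode $n$, let $(\lambda_i,v_i)$ be the eigenpairs of $X'_{(n)}X'^{\top}_{(n)}$ in decreasing order, so that $Q_n$ consists of the $v_i$ with $i\le p$. Define
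$$w_i=\begin{cases}\min\{1/r,\ \lambda_i/D^2+1/p\},&i\le p,\\1/p,&i>p,\end{cases}\qquad|u|_n^2=\sum_i\frac{\langle u,v_i\rangle^2}{w_i}.$$
We have $\sum_{i>r}\lambda_i\le(D+\mathrm{OPT})^2\le4D^2$, and so $\lambda_i\le8D^2/p$ for $i>p$. Therefore

$$\frac1p\le w_i\le1,\qquad\sum_{i\le p}w_i\le6,\qquad\frac1{w_i}\le r+\frac9{\lambda_i/D^2+1/p}.\tag{15}$$

**Lemma 5.** Under these assumptions, with probability at least $0.99$, the error $\mathcal E=\mathcal X-\widetilde{\mathcal X}$ satisfies $\|\mathcal E\|\le CD$ and $\|E_{(n)}\|_2\le CD/\sqrt p$ for all $n$. On the same event, for all unit vectors $u_1,\dots,u_N$,

$$|\langle\mathcal E,u_1\otimes\cdots\otimes u_N\rangle|\le CDp^{-N/2}\max_n|u_n|_n.\tag{16}$$

*Proof.* For $q\in\{2,4,\dots,p\}$ put
$$\Lambda_{n,q}=\sum_i\min\{1,qw_i\}^{1/2}v_iv_i^\top,\qquad\mathcal E_q=\mathcal E\times_1\Lambda_{1,q}\cdots\times_N\Lambda_{N,q}.$$
Then $\mathbb E_\Phi[\mathcal E_q]_q^q=\mathbb E|\langle\mathcal R,h_1\otimes\cdots\otimes h_N\rangle|^q$, where the vectors $h_n=(I-\Pi_n)^\top\Lambda_{n,q}g_n$ are independent.

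Drop the subscripts and put $P=QQ^\top$. We have
$$h=\sqrt{q/p}\,P^\perp g-P^\perp\Phi^\top b,\qquad b=\big((\Phi Q)^\dagger\big)^\top Q^\top\Lambda g.$$
The vector $b$ depends only on $\Phi Q$ and $Q^\top g$, which are independent of $\Phi P^\perp$ and $P^\perp g$. Thus $h$ is distributed as $(q/p+\|b\|^2)^{1/2}P^\perp g'$, with $g'$ an independent Gaussian vector.

By the standard formula for inverse Wishart matrices, $\|b\|^2$ is distributed as $\|Q^\top\Lambda g\|^2/\chi^2_f$, where the denominator is independent and has $f\ge2p+1$ degrees of freedom. We have $\mathbb E(\chi_f^2)^{-q/2}\le(f-q)^{-q/2}\le p^{-q/2}$. Also $\|\Lambda\|_2\le1$ and $\|Q^\top\Lambda\|^2\le6q$, so the $L_q$ norm of $\|Q^\top\Lambda g\|$ is at most $C\sqrt q$. The scalar factor in $h$ therefore has $L_q$ norm at most $C\sqrt{q/p}$.

By Jensen's inequality, projecting the Gaussian vectors does not increase $[\mathcal R]_q$. By flatness and (12), $[\mathcal R]_q\le C\sqrt q\,D$. Markov's inequality now shows that
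$$[\mathcal E_q]_q\le C(q/p)^{N/2}\sqrt q\,D$$
holds for all these $q$, except with probability $\sum_q20^{-q}<0.01$.

Since $\mathcal E_p=\mathcal E$, the first two claims follow from (12). For (16), put $a=\max_n|u_n|_n\in[1,\sqrt p]$. Let $q$ be the least power of two with $q\ge\max(2,a^2)$. Then $q\le\min(p,2a^2)$ and
$$\|\Lambda_{n,q}^{-1}u_n\|^2\le1+|u_n|_n^2/q\le2.$$
By (12), the tensor spectral norm of $\mathcal E_q$ is at most $CDp^{-N/2}\sqrt q$. This gives (16). ∎

**Proof of Theorem 2.** In step 1, Theorem 1 gives $\mathrm{OPT}\le\|\mathcal X-\mathcal X'\|\le\sqrt{2N}\,\mathrm{OPT}$ with probability at least $0.99$. Chebyshev's inequality gives $\|\mathcal X-\mathcal X'\|\le D\le2\|\mathcal X-\mathcal X'\|$ with probability at least $0.99$. Thus $\mathrm{OPT}\le D\le C\,\mathrm{OPT}$, and we may assume $D>0$.

By Lemma 4, the residual after step 2 is $(p,D)$-flat, except with probability $0.01$. This proves the spectral norm claim. Assume also the conclusions of Lemma 5. All these events hold together with probability at least $0.9$.

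Let $\mathcal Y_*$ solve (1), and put $\mathcal Z=\mathcal Y_*-\hat{\mathcal X}$. Since $\hat{\mathcal X}$ is optimal for $\widetilde{\mathcal X}$,

$$\|\mathcal X-\hat{\mathcal X}\|^2-\mathrm{OPT}^2\le2\langle\mathcal E,\mathcal Z\rangle,\qquad\|\mathcal Z\|\le2\|\widetilde{\mathcal X}-\mathcal Y_*\|\le CD.\tag{17}$$

*A weighted bound on $\mathcal Z$.* Let $\mathcal Y$ be a best approximation of any tensor $\mathcal A$, and let $P'$ project onto the row space of $Y_{(n)}$. Then $Y_{(n)}=A_{(n)}P'$. Indeed, $A_{(n)}P'$ is the unfolding of $\mathcal Y\times_n(A_{(n)}Y_{(n)}^\dagger)$, which is feasible and would otherwise have smaller error.

Put $H=X'_{(n)}X'^{\top}_{(n)}/D^2+I/p$. Then $\|H^{-1/2}X'_{(n)}\|_2\le D$ and $\|H^{-1/2}\|_2\le\sqrt p$. By flatness and Lemma 5, both $H^{-1/2}X_{(n)}$ and $H^{-1/2}\widetilde X_{(n)}$ have spectral norm at most $CD$. Applying the preceding observation to $\mathcal Y_*$ and $\hat{\mathcal X}$ gives $\|H^{-1/2}Z_{(n)}\|\le C\sqrt r\,D$. With (15) and (17), we obtain

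$$\sum_iw_i^{-1}\|v_i^\top Z_{(n)}\|^2\le r\|\mathcal Z\|^2+9\|H^{-1/2}Z_{(n)}\|^2\le CrD^2.\tag{18}$$

*Decomposition into rank-one terms.* The range of $Z_{(n)}$ has dimension at most $2r$. Choose an orthonormal basis $u^{(n)}_i$ of it that is also orthogonal for the inner product of $|\cdot|_n$. Write
$$\mathcal Z=\sum z_{i_1\cdots i_N}\,u^{(1)}_{i_1}\otimes\cdots\otimes u^{(N)}_{i_N}.$$
Assign each multi-index to one mode $n$ in which $|u^{(n)}_{i_n}|_n$ is largest.

Fix $n$ and the other $N-1$ indices. Let $y=\sum z_{i_1\cdots i_N}u^{(n)}_{i_n}$, summed over those $i_n$ for which the multi-index is assigned to $n$. By the two orthogonality properties,
$$|y|_n\ge\|y\|\max_{n'\ne n}|u^{(n')}_{i_{n'}}|_{n'}.$$
So, by (16), the corresponding rank-one tensor contributes at most $CDp^{-N/2}|y|_n$ to $\langle\mathcal E,\mathcal Z\rangle$.

For each $n$ there are at most $(2r)^{N-1}$ such vectors $y$. By (18), the sum of their $|y|_n^2$ is at most $CrD^2$. The Cauchy–Schwarz inequality gives
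$$\langle\mathcal E,\mathcal Z\rangle\le CDp^{-N/2}\,r^{(N-1)/2}\,\sqrt r\,D\le C(r/p)^{N/2}\,\mathrm{OPT}^2.$$
Together with (17), this proves Theorem 2. ∎
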